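# The Optimal Length of Private, Branch-Free Messages in Multiply Sectioned Bayesian Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—** Lazy inference in multiply sectioned Bayesian networks passes sets of potentials between agents. We ask how far these messages can be shortened by a deterministic, exact and autonomous method that is branch-free (messages and answers are smooth functions of the numbers involved) and reveals no more than the lazy potentials do. Allowing zeros in the probability tables, we prove a lower bound for every network structure and every set of observable variables. The bound is attained exactly when interface beliefs are positive and the observable set satisfies a closure condition, which holds if nothing or everything is observable.

If everything is observable, no such method sends fewer numbers than the largest lazy potential has entries, less one. If nothing is observable, there is a polytree on which $n(n+1)/2$ numbers replace a lazy message of size $2^n$, and a tree with $2n+1$ parameters on which $2^n-1$ numbers are necessary. For strictly positive tables, the optimum on that tree drops to $(1+o(1))n^4/24$. A restricted form of the lower bound holds for randomized methods with imperfect privacy.

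## I. INTRODUCTION

A multiply sectioned Bayesian network (MSBN) [12], [9] divides a Bayesian network among agents organized in a hypertree. Adjacent agents exchange beliefs over their shared variables, called the d-sepset, and keep the rest of their knowledge to themselves. Inference is *autonomous* if, once communication ends, each agent can answer queries exactly without further messages.

Product-based inference [8] passes one table for each linkage. Building on lazy propagation [6] and on [10], Xiang, Jensen and Chen [11] pass factorized messages instead. Their method with a double-linked junction forest (DLJF) adapts the factorization to the direction of the message. They give upper bounds on its cost and demonstrate savings experimentally. They do not determine whether other factorizations, or other numerical operations, could save more.

Existing lower bound techniques do not settle this. Abelson's bound for smooth protocols [1] and dimension counts for hidden variable models [5] never exceed the number of the sender's parameters, since the sender could disclose them all. Evans [3] determines the dimension of the set of marginals when hidden variables have unrestricted state spaces. With binary hidden variables, the dimension can be exponentially smaller. Applebaum, Avron and Brzuska [2] show, for cryptographic tasks, that privacy can force long messages in arithmetic protocols. Our lower bounds are of this last kind.

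In this paper, we consider methods that retain two properties of inference with DLJF. They are *branch-free*: the calculation is fixed by the structure, or more generally is smooth. They are *weakly private*: the message is determined by the lazy potentials. We obtain the following results.

1. For every structure, a deterministic method of this kind that accepts zeros in the tables needs $d$ numbers, where $d$ is an explicit weighted count of subsets of the d-sepset (Theorem 1). The count does not depend on how many states the private variables have. It can be exponential in the number of parameters.
2. For positive interface beliefs, and under a closure condition on the observable variables, exactly $d$ numbers suffice (Theorem 2). This can be exponentially fewer than [11] sends.
3. Part of the lower bound survives randomization and leakage (Theorem 3). Excluding zeros leaves it intact on one polytree, but reduces the optimum on one tree from exponential to quartic (Propositions 4 and 5).

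The lower bound is our main contribution. Without observations, the matching message is the nested Markov parameterization of Evans and Richardson [4], which rests on the factorization of Tian and Pearl [7], and the subsets counted are the parameterizing sets of [3]. We extend that parameterization to observations and include a full proof.

The reader is assumed to know Bayesian networks and multivariate calculus. Section II describes lazy messages, and Section III defines the class of methods. Section IV proves the lower bound, and Section V attains it. Section VI treats randomization and positive tables. Section VII compares the optimum with lazy inference, and Section VIII concludes.

## II. OVERVIEW OF LAZY MESSAGES

Fix a hyperlink and a direction. The hyperlink splits the hypertree into a sending side and a receiving side. Let $V$ be the set of variables on the sending side, and let $I\subseteq V$ be the d-sepset. Variables in $I$ are *shared*, and those in $V\setminus I$ are *private*. A shared variable is an *output* if its table is held on the sending side, and an *input* otherwise. We use only the arcs given by tables on the sending side, so inputs have no parents.

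A variable $v$ has parents $\pi(v)$ and states $0,\dots,k_v-1$, where $k_v\ge2$. The set of configurations of a set $A$ is $X_A$. We write $[\cdot]$ for an indicator.

Let $O\subseteq V$ be the set of variables that the sending side may observe. As in [11, footnote 2], an observation multiplies the table of $v$ by a function $f_v(v)$. We allow any $f_v\ge0$, so likelihood evidence is included. For $v\notin O$ we put $f_v=1$. The graph, the state spaces and $O$ form the *structure*, which may be known to all agents. An *instance* $\theta$ consists of the tables and observation functions of the sending side.

*Definition 1:* A *terminal* is an output or a member of $O$. The set of terminals is $Y$. The *cone* $K(v)$ of a terminal $v$ consists of the private variables that have a directed path to $v$ on which every node other than $v$ is private. A private terminal belongs to its own cone. For $W\subseteq Y$, let $K(W)=\bigcup_{v\in W}K(v)$, and let $\mathrm{par}(W)$ be the set of shared parents of nodes in $W\cup K(W)$. The *scope* and *head* of $W$ are

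$$S(W)=(W\cap I)\cup \mathrm{par}(W),\qquad H(W)=W\setminus(O\cup \mathrm{par}(W)).$$

Two terminals are adjacent if their cones intersect. *Connected* sets, which are nonempty, and *components* refer to this adjacency.

Put $\psi_v=P(v\mid\pi(v))f_v(v)$ for an output $v$, and $\psi_v=f_v(v)$ for any other terminal. Let $\mathbb E_x$ denote expectation when the private variables are drawn from their tables with the shared variables held at $x\in X_I$. Define

$$q_W(x)=\mathbb E_x\prod_{v\in W}\psi_v,\qquad \phi=q_Y,\qquad p=\phi\Big/\sum_x\phi(x).$$

Thus $\phi$ is the product of all potentials on the sending side, marginalized to $I$. We call $p$ the *interface belief*.

Proposition 1 collects the rules for manipulating these potentials. Without observations, they are those of [7].

*Proposition 1:*

(a) $q_W$ depends only on the variables in $S(W)$.

(b) If $W$ and $W'$ are disjoint and $K(W)\cap K(W')=\emptyset$, then $q_{W\cup W'}=q_Wq_{W'}$.

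(c) If $v\in H(W)$, then $\sum_v q_W=q_{W\setminus\{v\}}$.

*Proof:* The set $K(W)$ contains the private parents of its members and all private variables occurring in $\prod_{v\in W}\psi_v$. Hence only the tables of $K(W)$ affect the expectation, which gives (a). In (b), the sets $K(W)$ and $K(W')$ are drawn independently. In (c), $v$ is not a parent of any node in $W\cup K(W)$. It therefore occurs only in $\psi_v=P(v\mid\pi(v))$, which sums to one. □

We call the potentials $q_C$, for the components $C$ of $Y$, the *lazy potentials*. Their product is $\phi$. Inference with DLJF eliminates a private variable by multiplying only the potentials that contain it. Hence every potential it sends is a product of lazy potentials. When barren variables are discarded, it sends the lazy potentials themselves.

We use three examples, all with binary variables.

- The *star* has a private root $h$ whose children $y_1,\dots,y_n$ are outputs.
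- The *zigzag* has private roots $h_0,\dots,h_n$ and outputs $y_1,\dots,y_n$, where $\pi(y_i)=\{h_{i-1},h_i\}$.
- The *gate chain* has inputs $x_1,\dots,x_n$ and gates $h_1,\dots,h_n$, where $\pi(h_1)=\{x_1\}$ and $\pi(h_i)=\{h_{i-1},x_i\}$ for $i>1$. The gate $h_n$ is an output, and the other gates are private.

## III. BRANCH-FREE AND PRIVATE METHODS

Let $\Theta$ be the set of instances for which $\phi$ is positive everywhere. Their tables may contain zeros. A lower bound for methods on $\Theta$ also applies to methods that handle more instances.

*Definition 2:* A *branch-free method of length $L$* is a pair of $C^\infty$ maps $(\mu,D)$. The encoder $\mu$ is defined on a neighborhood of $\Theta$ and takes values in $\mathbb R^L$. The decoder $D$ is defined on a neighborhood of $\mu(\Theta)$. They satisfy $D(\mu(\theta))=p$ for every $\theta\in\Theta$.

Consider an exact and autonomous procedure that executes a fixed sequence of arithmetic operations, exponentials and logarithms, all defined on the instances considered. Give the receiving side uniform tables and no observations. Its belief on $I$ is then $p$, and by autonomy it can compute every entry of $p$ after communication. Taking $\mu$ to be the list of all numbers that cross the hyperlink towards the receiver gives a branch-free method. The number of rounds and the amount of computation are unrestricted. The numbers sent need not be entries of potentials.

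*Definition 3:* A method is *weakly private* if instances with the same lazy potentials have the same message. It is *private* if instances with the same interface belief have the same message.

A private method is weakly private. Inference with DLJF is branch-free and weakly private. We prove the lower bound under weak privacy and attain it with privacy.

Neither requirement can simply be dropped. Without privacy, the sender can transmit $\theta$. Without smoothness, it can transmit a fixed representative of the instances that have belief $p$.

*Definition 4:* Let $\mathcal A$ be the family of nonempty sets $A$ such that $H(W)\subseteq A\subseteq S(W)$ for some connected $W\subseteq Y$. Define

$$d=\sum_{A\in\mathcal A}\ \prod_{v\in A}(k_v-1).$$

For binary shared variables, $d=|\mathcal A|$.

For $A\subseteq I$, let $U_A$ be the span of the functions $\prod_{v\in A}g_v(x_v)$ in which every $g_v$ sums to zero. The space of functions on $X_I$ is the direct sum of the $U_A$, and $\dim U_A=\prod_{v\in A}(k_v-1)$. For $A\neq\emptyset$, the members of $U_A$ have mean zero.

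## IV. LOWER BOUND ON MESSAGE LENGTH

We first illustrate the argument on the star. Let $P(h=1)=s$. Let the outputs be uniform when $h=0$, and equal to a configuration $\sigma$ when $h=1$. At $s=0$ the lazy potential is uniform for every $\sigma$, so the message is a single point $z^*$. By the chain rule, the derivative of $p$ at $s=0$ lies in the image of the Jacobian of $D$ at $z^*$. These derivatives are $[x=\sigma]-2^{-n}$, and they span a space of dimension $2^n-1$. Hence $L\ge 2^n-1$.

For a general structure, we vary many parameters at once and use a mixed derivative.

### A. Mixed Derivatives

For a set $E$ of coordinates, let $\partial_E$ denote differentiation once in each coordinate of $E$, evaluated at the origin. Proposition 2 gives a condition under which $\partial_E$ obeys the first-order chain rule.

*Proposition 2:* Let $G$ be a smooth map on $[0,\delta)^E$, where $E\ne\emptyset$, and let $F$ be smooth near $G(0)$. For distinct coordinates $\alpha,\beta$, say that $\alpha$ *masks* $\beta$ if $G$ does not depend on $\beta$ on the face $\alpha=0$. Suppose the masking pairs, taken as undirected edges, connect $E$. Then

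$$\partial_E(F\circ G)=F'(G(0))\,\partial_EG.$$

*Proof:* Repeated use of the chain rule gives

$$\partial_E(F\circ G)=\sum_{\{E_1,\dots,E_r\}}F^{(r)}(G(0))\,(\partial_{E_1}G,\dots,\partial_{E_r}G), \tag{1}$$

where the sum is over partitions of $E$. If $r\ge2$, some coordinate $\alpha$ masks a coordinate $\beta$ in a different block $E_i$. The derivative $\partial_{E_i}G$ is taken within the face $\alpha=0$, where $G$ does not depend on $\beta$, so it vanishes. Only the term with $r=1$ remains. □

### B. A Family of Instances

Let $\theta^*$ be the instance with uniform tables and all $f_v=1$. An instance is *blank* if it has the same lazy potentials as $\theta^*$. Put $\kappa_v=1/k_v$ for outputs, $\kappa_v=1$ for other terminals, and $\kappa=\prod_{v\in Y}\kappa_v$.

Fix a connected set $W$ and a configuration $\sigma$ of $\mathrm{par}(W)$. For each $v\in W\cap I$, fix a function $g_v$ on the states of $v$. We require $g_v$ to sum to zero if $v\notin O$, and to take both signs if $v\in O$. In either case there is a positive distribution $w_v$ with $\sum w_vg_v=0$. We take $w_v$ uniform if $v\notin O$.

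For $v\in W\cup K(W)$, let $e_v$ indicate that all private parents of $v$ are in state 1 and all shared parents agree with $\sigma$. Introduce a parameter $s_u\in[0,1]$ for each $u\in K(W)$, and a small parameter $t_v\ge0$ for each $v\in W$. A private member of $W$ has one parameter of each kind. The instance $\theta(s,t)$ is defined as follows.

1. For $u\in K(W)$, put $P(u=1\mid\pi(u))=s_ue_u$ and $P(u=0\mid\pi(u))=1-s_ue_u$.
2. For a private $v\in W$, put $f_v=1+t_v[v=1]$.
3. For an input $v\in W$, put $f_v=1+t_vg_v$.
4. For an output $v\in W$, put $P(v\mid\pi(v))=w_v(v)(1+t_vg_v(v)e_v)$ and $f_v=1/(k_vw_v)$.
5. All other tables are uniform, and all other observation functions equal 1.

The tables are normalized, and $f_v=1$ outside $O$. For a terminal $v\notin W$ we have $\psi_v=\kappa_v$. For $v\in W$ we have $\psi_v=\kappa_v(1+t_v\xi_v)$, where $\xi_v=[v=1]$ if $v$ is private and $\xi_v=g_ve_v$ if $v$ is shared. Hence $\theta(s,t)\in\Theta$ for small $t$.

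A node $u\in K(W)$ can be in state 1 only if $e_u=1$. Therefore, for $W'\subseteq W$, all indicators in $\prod_{v\in W'}\xi_v$ equal 1 exactly when all of $K(W')$ is in state 1 and $x$ agrees with $\sigma$ on $\mathrm{par}(W')$. Expanding the product of the $\psi_v$ gives

$$\phi=\kappa\sum_{W'\subseteq W}\Big(\prod_{v\in W'}t_v\Big)\Big(\prod_{u\in K(W')}s_u\Big)\gamma_{W'}, \tag{2}$$

where

$$\gamma_{W'}(x)=[x=\sigma\text{ on }\mathrm{par}(W')]\prod_{v\in W'\cap I}g_v(x_v).$$

The set $W$ lies in one component of $Y$. The lazy potentials of the other components are the same constants as for $\theta^*$. Within this family, therefore, $\phi$ determines all lazy potentials, and an instance is blank whenever $\phi=\kappa$.

We also need the span of $\gamma_W$ as $\sigma$ and the $g_v$ vary. The function $\gamma_W$ is a product of independently chosen factors, one for each $v\in S(W)$.

- If $v\in H(W)$, the factor is any function that sums to zero.
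- If $v\in\mathrm{par}(W)$, the factor can be a nonzero multiple of the indicator of any state. When $v\in W$, choose $g_v(\sigma_v)\ne0$.
- Otherwise $v\in W\cap O$, and the factor is any function that takes both signs.

In each of the last two cases, the factors span all functions of $v$. Hence

$$\operatorname{span}\{\gamma_W\}=\bigoplus_{H(W)\subseteq A\subseteq S(W)}U_A. \tag{3}$$

### C. The Bound

Theorem 1 shows that the decoder must supply all these directions at a single message.

*Theorem 1:* For every structure, every weakly private branch-free method on $\Theta$ has length at least $d$.

*Proof:* All blank instances have the same message $z^*$. Let $J=D'(z^*)$, a matrix with $L$ columns. Fix a connected $W$ and a family $\theta(s,t)$ as above. Let $E$ be the set of all its parameters. The instance $\theta(0,0)$ is blank.

Let $v\in W$ and $u\in K(v)$. Every term of (2) that contains $t_v$ also contains $s_u$. Thus $s_u$ masks $t_v$ in $\phi$. By weak privacy, it also masks $t_v$ in $\mu(\theta(s,t))$. Since $W$ is connected, these pairs connect $E$.

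Apply Proposition 2 to $p=D(\mu)$, and again to $p=\phi/\sum\phi$. By (2), $\partial_E\phi=\kappa\gamma_W$. We obtain

$$J\,\partial_E\mu=\partial_Ep=\frac{\gamma_W-\operatorname{mean}(\gamma_W)}{|X_I|}.$$

The matrix $J$ does not depend on $W$, $\sigma$ or the $g_v$. By (3), its image contains $U_A$ for every $A\in\mathcal A$. Hence $L\ge\operatorname{rank}J\ge d$. □

## V. COMMUNICATION WITH OPTIMAL MESSAGES

*Definition 5:* The set $O$ is *closed* if every output in $\mathrm{par}(O)$ belongs to $O$.

The sets $\emptyset$ and $V$ are closed. So is any set of private variables that have no output among their ancestors. In this section we assume that $O$ is closed, so that $S(O)$ is disjoint from $Y\setminus O$.

### A. Message Computation

Consider the zigzag with $O=\emptyset$. Nonadjacent runs of outputs are independent. Hence the $n(n+1)/2$ numbers $P(y_i=\dots=y_j=1)$ determine the probability that any given set of outputs is all 1. Inclusion and exclusion then give $p$. The general construction, which follows [4], alternates factorization and subtraction in the same way.

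A set of terminals is *reachable* if it can be obtained from $Y$ by repeatedly passing to a component or deleting a member of the current head. Since $\phi>0$, Proposition 1 gives $q_W>0$ for every reachable $W$.

Fix a topological order on $Y\setminus O$. For $v\in W\setminus O$, let $W_v$ consist of $W\cap O$ and the members of $W\setminus O$ up to and including $v$. By closure and acyclicity,

$$v\in H(W_v),\quad\text{and } v \text{ is the last member of } S(W_v)\cap(Y\setminus O). \tag{4}$$

If $W$ is reachable, deleting the members of $W\setminus O$ in reverse order shows that each $W_v$ and $W\cap O$ are reachable. In particular, $q_O=\sum_{Y\setminus O}\phi$. For reachable $W$, define

$$r_W=q_W/q_{W\cap O}.$$

The denominator does not depend on any variable in $Y\setminus O$. Proposition 1 therefore gives

$$r_{W\setminus\{v\}}=\sum_v r_W\quad(v\in H(W)),\qquad r_W=\prod_{W'}r_{W'}, \tag{5}$$

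where $W'$ ranges over the components of $W$.

Let $\mathcal A_0$ consist of the nonempty subsets of the scopes of the components of $O$. By Proposition 1, $\log q_O$ is a constant plus a member of $\bigoplus_{A\in\mathcal A_0}U_A$. Fix a basis of this space.

*Algorithm 1—SendBelief:* The sender does the following:

(1) Send the coordinates of $\log q_O$ in $\bigoplus_{A\in\mathcal A_0}U_A$.

(2) For each connected reachable $W\not\subseteq O$, send the entries of $r_W$ at those configurations of $S(W)$ in which no head variable is in state 0.

*Algorithm 2—RecoverBelief:* The receiver processes the reachable sets $W$ in order of increasing size:

(1) If $W\subseteq O$, set $r_W=1$.

(2) Otherwise, if $W$ is not connected, set $r_W$ to the product over its components.

(3) Otherwise, fill in the missing entries of $r_W$ in order of the number of head variables in state 0. For such a variable $v$, use
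$$r_W(v=0,\cdot)=r_{W\setminus\{v\}}(\cdot)-\sum_{j\ne0}r_W(v=j,\cdot).$$

It then recovers $q_O$ up to a constant factor by exponentiation, and normalizes $q_O\,r_Y$.

### B. Soundness

Proposition 3 shows that the message carries the interface belief and nothing else.

*Proposition 3:* If $O$ is closed, Algorithms 1 and 2 form a private branch-free method on $\Theta$.

*Proof:* By (5), Algorithm 2 recovers every $r_W$. Since $\phi=q_O\,r_Y$, it returns $p$. It is smooth wherever the normalizing constant is nonzero.

It remains to show that the message is a smooth function of $p$. The potential $q_O$ is proportional to $\sum_{Y\setminus O}p$, and the constant factor does not affect the coordinates sent. Also $r_Y=p/\sum_{Y\setminus O}p$. Deleting a head variable is a summation, by (5).

Finally, let $W'$ be a component of a reachable set $W$, and let $v\in W'\setminus O$. By Proposition 1(b),

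$$\frac{r_{W_v}}{r_{W_v\setminus\{v\}}}=\frac{q_{W_v}}{q_{W_v\setminus\{v\}}}=\frac{q_{W'_v}}{q_{W'_v\setminus\{v\}}}.$$

The left side is a quotient of marginals of $r_W$. The product of the right side over $v\in W'\setminus O$ telescopes to $r_{W'}$. Thus every $r_W$ is obtained from $p$ by sums, products and quotients of positive numbers. □

If closure and positivity hold on every hyperlink in both directions, the method can be used throughout the usual inward and outward passes. An agent decodes the messages from its other neighbors and multiplies them into its own potentials. It then marginalizes, normalizes and encodes.

### C. Message Length

Theorem 2 shows that no number in this message can be saved.

*Theorem 2:* If $O$ is closed, the least length of a branch-free method on $\Theta$ is exactly $d$, under either privacy or weak privacy.

*Proof:* By Theorem 1 and Proposition 3, it suffices to show that Algorithm 1 sends at most $d$ numbers.

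Step (1) sends $\sum_{A\in\mathcal A_0}\dim U_A$ numbers. Components of $O$ have empty heads, so $\mathcal A_0\subseteq\mathcal A$. For a set $W$ in step (2), let $\mathcal A_W=\{A:H(W)\subseteq A\subseteq S(W)\}$. The number of entries sent for $W$ is

$$\prod_{v\in H(W)}(k_v-1)\prod_{v\in S(W)\setminus H(W)}k_v=\sum_{A\in\mathcal A_W}\dim U_A.$$

By (4), every member of $\mathcal A_W$ contains the last member of $W\setminus O$. Hence $\mathcal A_W\subseteq\mathcal A$, and $\mathcal A_W$ is disjoint from $\mathcal A_0$.

We show that the families $\mathcal A_W$ are pairwise disjoint. Suppose $A\in\mathcal A_W\cap\mathcal A_{W'}$. By (4), the last member $v$ of $A\cap(Y\setminus O)$ lies in both $W$ and $W'$. Let $Y=R_0,\dots,R_l=W'$ be a sequence of steps that reaches $W'$. We prove $W\subseteq R_i$ by induction on $i$.

If $R_{i+1}$ is a component of $R_i$, it contains $v$, and hence contains the connected set $W$. Otherwise $R_{i+1}=R_i\setminus\{u\}$ with $u\in H(R_i)$. Then $u\notin W'\cup\mathrm{par}(W')$, so $u\notin A$. If $u$ belonged to $W$, it would belong to $H(W)\subseteq A$. Hence $u\notin W$.

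This proves $W\subseteq W'$. By symmetry, $W=W'$. □

## VI. RANDOMIZATION AND POSITIVE TABLES

### A. Randomized Methods

A *randomized method* uses coins $(\omega,\rho)$ that are independent of the instance. The receiver knows $\rho$, which includes its own coins and any shared coins. For each value of the coins, $\mu(\cdot,\omega,\rho)$ and $D(\cdot,\rho)$ form a branch-free method of length $L$. Both maps are jointly measurable. The receiver's *view* is $(\rho,\mu)$. The method is *weakly $\varepsilon$-private* if instances with the same lazy potentials give views within total variation distance $\varepsilon$.

Call a nonempty set $W\subseteq Y$ *rooted* if it is a singleton or its cones have a common member. Define $d_1$ as in Definition 4, using only rooted sets. If every component of $Y$ is rooted, then $d_1=d$. This holds for the star, and for a hidden Markov chain whose emissions are the outputs.

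Theorem 3 shows that a message much shorter than $d_1$ must leak.

*Theorem 3:* For every structure there are $d_1$ blank instances with the following property. Under any randomized method of length $L$ on $\Theta$, if the sender holds one of them, the view determines a list of at most $L$ indices that includes the true one. If the method is weakly $\varepsilon$-private, then $L\ge(1-\varepsilon)d_1$.

*Proof:* Let $W$ be rooted. Suppose its cones contain a common variable $u$. In the family of Section IV-B, fix $t$, set $s_{u'}=1$ for all $u'\ne u$, and let $s_u$ increase from 0. By (2),

$$\phi=\kappa(1+s_u\Gamma_t),\qquad \Gamma_t=\sum_{\emptyset\ne W'\subseteq W}\gamma_{W'}\prod_{v\in W'}t_v.$$

This curve starts at a blank instance. The initial derivative of $p$ is proportional to $\Gamma_t-\operatorname{mean}(\Gamma_t)$. Since $\gamma_W$ is a coefficient of the polynomial $\Gamma_t$, it lies in the span of the functions $\Gamma_t$.

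Otherwise $W=\{v\}$ and $K(v)=\emptyset$. Letting $t_v$ increase from 0 gives a derivative proportional to $\gamma_W-\operatorname{mean}(\gamma_W)$.

By (3), we can choose $d_1$ such curves, starting at blank instances $\theta_i$, whose initial derivatives $b_i$ are linearly independent. For a view $(\rho,z)$, let $\Lambda$ be the set of indices $i$ for which $b_i$ lies in the image of the Jacobian of $D(\cdot,\rho)$ at $z$. Then $|\Lambda|\le L$. If the instance is $\theta_i$, the chain rule gives $i\in\Lambda$ for every value of the coins.

Under weak $\varepsilon$-privacy, each $i$ therefore belongs to $\Lambda$ with probability at least $1-\varepsilon$ when the instance is $\theta^*$. Hence $L\ge\mathbb E|\Lambda|\ge(1-\varepsilon)d_1$. □

In particular, if the index is chosen uniformly, the view reveals at least $\log_2(d_1/L)$ bits about it. The lazy potentials reveal none.

### B. Strictly Positive Tables

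The preceding bounds use zeros in the tables. We now take $O=\emptyset$ and impose Definitions 2 and 3, and their randomized versions, only on instances with strictly positive tables. On these instances, every fixed sequence of multiplications, marginalizations and divisions is automatically smooth.

Proposition 4 shows that exponential bounds persist.

*Proposition 4:* Let $O=\emptyset$, and let $v$ be an output. Every weakly $\varepsilon$-private randomized method for strictly positive tables has

$$L\ge(1-\varepsilon)(k_v-1)\,|X_{\mathrm{par}(\{v\})}|.$$

For the gate chain this is $(1-\varepsilon)2^n$, and $2^n$ numbers suffice.

*Proof:* Take $W=\{v\}$ and all $s_u=1$, and let $t_v$ increase from 0. The initial derivative of $p$ is proportional to $g_v(x_v)[x=\sigma\text{ on }\mathrm{par}(W)]$. Choose $(k_v-1)|X_{\mathrm{par}(W)}|$ such curves with independent derivatives.

Perturb the private tables slightly to make them positive. The derivatives remain independent. Each curve still starts at a blank instance, since all output tables are uniform at $t_v=0$. The argument with $\Lambda$ in Theorem 3 now applies. The upper bound for the gate chain follows from Theorem 2. □

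Proposition 5 shows that on the star, by contrast, excluding zeros permits an exponential improvement. Its proof uses central moments as coordinates, as in [13].

*Proposition 5:* For the star with $O=\emptyset$ and strictly positive tables, the least length $L$ of a deterministic private branch-free method satisfies

$$\sum_{k=1}^4\binom nk\ \le\ L\ \le\ \binom n3+\sum_{k=1}^4\binom nk.$$

*Proof:* Let $a=P(h=1)$, $b=a(1-a)$ and $c=1-2a$. Write $P(y_i=1\mid h)=m_i+\Delta_i(h-a)$ and $\Delta_A=\prod_{i\in A}\Delta_i$. The central moments of the outputs are

$$\tau_A=\mathbb E\prod_{i\in A}(y_i-m_i)=M_{|A|}\Delta_A,\qquad M_k=\mathbb E(h-a)^k.$$

Since $(h-a)^2=b+c(h-a)$, we have $M_0=1$, $M_1=0$ and $M_k=cM_{k-1}+bM_{k-2}$. Thus $M_2=b$, $M_3=bc$ and $M_4=bc^2+b^2$. For $k\ge2$, $M_k$ is a combination of monomials $b^ic^j$ with $i\ge1$ and $2i+j=k$.

*Upper bound.* Send the following numbers:

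- every $m_i$;
- $bc^{|A|-2}\Delta_A$ for $2\le|A|\le4$;
- $c^3\Delta_A$ for $|A|=3$.

Consider a monomial $b^ic^j\Delta_A$ with $i\ge1$ and $2i+j=|A|$. Partition $A$ into $i-1$ pairs, $\lfloor j/3\rfloor$ triples and one set of size $2+(j\bmod 3)$. Use the last kind of entry for the $\lfloor j/3\rfloor$ triples, and the second kind for the other parts. Their product is the monomial. Hence every $\tau_A$, and so $p$, is a polynomial in the message.

The message is a polynomial in the tables. It is also determined by $p$. The $m_i$ are means, and the entries of the second kind are $\tau_{ij}$, $\tau_{ijk}$ and $\tau_{ijkl}-\tau_{ij}\tau_{kl}$. Moreover,

$$c^3\Delta_i\Delta_j\Delta_k=\tau_{ijk}^3/(\tau_{ij}\tau_{ik}\tau_{jk})$$

when the denominator is nonzero. When it is zero, the entry is zero because $b>0$.

*Lower bound.* Let $J$ be the Jacobian of $D$ at the message of the uniform belief, and let $\chi_A=\prod_{i\in A}(2y_i-1)$. Varying $m_i$ with $\Delta=0$ shows that $\chi_{\{i\}}$ lies in the image of $J$. Now put all $m_i=1/2$, so that

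$$p=\sum_A2^{|A|-n}M_{|A|}\Delta_A\chi_A.$$

Apply (1) to the coordinates $\Delta_i$, $i\in A$. If only one $\Delta_i$ is nonzero, $p$ is uniform. By privacy, every partition with a singleton block contributes zero. Taking $a\ne1/2$, we find that $\chi_A$ lies in the image of $J$ for $|A|=2,3$.

If only $\Delta_i$ and $\Delta_j$ are nonzero, $p$ depends only on $b\Delta_i\Delta_j$. By privacy, $\partial_{\{i,j\}}\mu$ is $b$ times a vector independent of $a$. For $|A|=4$, equation (1) therefore gives

$$2^{4-n}(bc^2+b^2)\chi_A=J\,\partial_A\mu+b^2z_A,$$

where $z_A$ is independent of $a$. Divide by $b^2$, and subtract the equations for $a=1/2$ and $a=1/3$. This shows that $\chi_A$ lies in the image of $J$. The functions $\chi_A$ are independent, and the bound follows. □

## VII. COMPARISON WITH LAZY INFERENCE

Corollary 1 shows that little can be gained over [11] when every variable may be observed.

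*Corollary 1:* Let $O=V$. The least length of a weakly private branch-free method on $\Theta$ is $d=\sum_A\prod_{v\in A}(k_v-1)$, where $A$ ranges over the nonempty sets contained in the scope of some lazy potential. Each lazy potential has at most $d+1$ entries.

*Proof:* The set $V$ is closed, and all heads are empty. Every connected $W$ lies in a component $C$ of $Y$, and $S(W)\subseteq S(C)$. Theorem 2 gives the formula. The nonempty subsets of $S(C)$ alone contribute $|X_{S(C)}|-1$. □

In this case, the optimal message removes only the scale factors of the lazy potentials and the redundancy due to their overlapping scopes.

Table I evaluates Theorem 2 on the three examples. For $O=\emptyset$, the family $\mathcal A$ consists of all nonempty sets of outputs in the star, of the runs of consecutive outputs in the zigzag, and of the subsets of $I$ containing $h_n$ in the gate chain.

**TABLE I. MESSAGE LENGTHS WHEN TABLES MAY CONTAIN ZEROS**

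| Structure | Free table entries | Largest lazy potential | Optimum, $O=\emptyset$ | Optimum, $O=V$ |
|---|---|---|---|---|
| Star | $2n+1$ | $2^n$ | $2^n-1$ | $2^n-1$ |
| Zigzag | $5n+1$ | $2^n$ | $n(n+1)/2$ | $2^n-1$ |
| Gate chain | $4n-2$ | $2^{n+1}$ | $2^n$ | $2^{n+1}-1$ |

All three structures are polytrees whose families have at most three variables. Thus sparseness of the network does not by itself allow short messages in this class of methods.

On the zigzag, lazy inference is exponentially far from optimal for prior belief. The same is true when every private variable is observable, since that set is closed and leaves $\mathcal A$ unchanged. The saving disappears when every shared variable may also carry an undisclosed observation function.

## VIII. CONCLUSION

For deterministic, branch-free and weakly private inference, with positive interface beliefs and zeros allowed in the tables, we have determined the least message length on every hyperlink whose observable set is closed. When all variables are observable, the lazy messages of [11] are optimal apart from scale factors and overlaps. When fewer are observable, the directions of the arcs can permit an exponential saving, and Theorem 2 gives its exact size.

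These results concern message length, and we make no claim about the running time of Algorithms 1 and 2. The lower bounds do not cover approximate methods, or methods whose branching on numerical values makes them nonsmooth. Two questions remain open: the exact optimum when $O$ is not closed, and whether randomization can shorten messages when $d_1<d$.

## REFERENCES

[1] H. Abelson. Lower bounds on information transfer in distributed computations. *J. ACM*, 27(2):384–392, 1980.

[2] B. Applebaum, J. Avron, and C. Brzuska. Arithmetic cryptography. *Electronic Colloquium on Computational Complexity*, TR15-061, 2015.

[3] R.J. Evans. Margins of discrete Bayesian networks. *Annals of Statistics*, 46(6A), 2018. arXiv:1501.02103.

[4] R.J. Evans and T.S. Richardson. Smooth, identifiable supermodels of discrete DAG models with latent variables. *Bernoulli*, 25(2), 2019. arXiv:1511.06813.

[5] D. Geiger, D. Heckerman, and C. Meek. Asymptotic model selection for directed networks with hidden variables. In *Proc. 12th Conf. on Uncertainty in Artificial Intelligence*, 1996.

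[6] A.L. Madsen and F.V. Jensen. Lazy propagation in junction trees. In *Proc. 14th Conf. on Uncertainty in Artificial Intelligence*, 1998.

[7] J. Tian and J. Pearl. On the testable implications of causal models with hidden variables. In *Proc. 18th Conf. on Uncertainty in Artificial Intelligence*, 2002.

[8] Y. Xiang. Belief updating in multiply sectioned Bayesian networks without repeated local propagations. *Inter. J. Approximate Reasoning*, 23:1–21, 2000.

[9] Y. Xiang. *Probabilistic Reasoning in Multi-Agent Systems: A Graphical Models Approach*. Cambridge University Press, 2002.

[10] Y. Xiang and F.V. Jensen. Inference in multiply sectioned Bayesian networks with extended Shafer-Shenoy and lazy propagation. In *Proc. 15th Conf. on Uncertainty in Artificial Intelligence*, pages 680–687, 1999.

[11] Y. Xiang, F.V. Jensen, and X. Chen. Inference in multiply sectioned Bayesian networks: methods and performance comparison. *IEEE Trans. Systems, Man, and Cybernetics, Part B*, 36(3), 2006.

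[12] Y. Xiang, D. Poole, and M.P. Beddoes. Multiply sectioned Bayesian networks and junction forests for large knowledge based systems. *Computational Intelligence*, 9(2):171–220, 1993.

[13] P. Zwiernik and J.Q. Smith. Tree cumulants and the geometry of binary tree models. *Bernoulli*, 18(1), 2012. arXiv:1004.4360.
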